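# Exact Minimax Risk and Faster Rates for Wavelet Density Estimation in a GARCH-type Model under Covariance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ terms of a stationary sequence $S_i=\sigma_i^2Z_i$, where $Z_i$ is a product of $\nu$ independent uniform variables, and estimate the density of $\sigma_i^2$ over a known Besov ball $B^s_{2,\infty}(M)$. Chesneau and Doosti obtained the rate $n^{-2s(1-\delta)/(2s+\gamma+1)}$ under a condition on wavelet covariances, with exponents $\gamma\ge2\nu$ and $\delta\in[0,1)$, assuming that $S_i$ has a bounded density. We remove this last assumption, which never holds when $\nu\ge2$. For $(\gamma,\delta)\ne(2\nu,0)$, we find the minimax risk with its exact asymptotic constant. We then show that, if the tails of the same covariance series decay like $L^\delta$ with $\delta<0$, the rate is $n^{-2s/(2s+\gamma_1+1)}$, where $\gamma_1=2\nu+(\gamma-2\nu+\delta)_+/(1-\delta)$. A logarithmic factor is lost on the line $\delta=2\nu-\gamma$. Off this line, the rate is minimax when $s$ does not exceed the order of the wavelets. For such $s$ and all $\delta<0$, we also find the minimax rate when the noise is i.i.d. and independent of the volatility process.

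**Keywords.** Covariance condition, exact constant, GARCH models, minimax risk, wavelets.

**MSC:** 62G07, 62G20, 62C20.

## 1 Introduction

Let $(S_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of the form
$$S_i=\sigma_i^2Z_i,\qquad i\in\mathbb Z.\tag{1}$$
For each $i$, the two factors are independent, $\sigma_i^2$ has an unknown density $f$ on $[0,1]$, and $Z_i$ is a product of $\nu$ independent uniform variables on $[0,1]$. The problem is to recover $f$ from $S_1,\dots,S_n$. Accuracy is measured by the mean integrated squared error (MISE).

Wavelet estimation in (1) began with [7], under exponential strong mixing. Derivatives and pointwise risk were later studied in [6] and [22]. Mellin transform methods for multiplicative errors are developed in [3] and [5] for independent data, and in [4] for a $\beta$-mixing volatility. For directly observed dependent sequences, see [20], [18], [11] and [17].

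The closest result is Theorem 4.1 of Chesneau and Doosti [8], which needs no mixing. In the notation introduced below, it assumes that the density $f_S$ of $S_0$ is bounded and that, for some $\gamma\ge2\nu$, some $\delta\in[0,1)$ and all $j,n$,
$$\sum_{k=0}^{2^j-1}\sum_{m=1}^n\big|\mathrm{Cov}\big(T_\nu\phi_{j,k}(S_0),T_\nu\phi_{j,k}(S_m)\big)\big|\le A2^{j(\gamma+1)}n^\delta.\tag{2}$$
It concludes that a projection estimator, tuned with $s,\gamma,\delta$, has MISE $O(n^{-2s(1-\delta)/(2s+\gamma+1)})$ on $B^s_{2,\infty}(M)$. We are not aware of a matching lower bound or a sharp constant under (2) for general $\gamma$ and $\delta$. We strengthen this theorem in three ways.

- **Assumptions.** The boundedness of $f_S$ is removed and (2) is weakened. The rate is attained by an estimator that uses $s$ and $M$, but not $A$, $\gamma$ or $\delta$.
- **Exact risk.** For $(\gamma,\delta)\ne(2\nu,0)$, we compute the minimax MISE up to a factor $1+o(1)$ and give an estimator attaining it. In particular, the exponent of [8] cannot be improved under (2) alone.
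- **Faster rates.** When $\gamma>2\nu$, any polynomial decay of the tails of the series in (2) improves the exponent. Beyond an explicit threshold the i.i.d. rate holds, with no condition on joint densities. For $s$ at most the order of the wavelets, we prove matching lower bounds, except for a logarithmic gap at the threshold.

Several ideas are borrowed. The exact constant follows Pinsker's scheme [16] of linear shrinkage against a Gaussian prior. Our time weights are those of the best linear estimator of a mean under long memory [1], [15]. Projecting onto a known ball is Ivanov's method of quasi-solutions [13].

Passing to a coarser scale is familiar from covariance inequalities for associated variables [2]. There, one controls covariances of nonnegative test functions. Condition (2) concerns only the oscillating functions $T_\nu\phi_{j,k}$, each paired with itself. Lemmas 6.2 and 6.3 show that this is enough. The first of them adapts Widman's hole-filling device [21].

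Section 2 specifies the model and Section 3 the wavelets. Section 4 contains the estimators and the theorems. Section 5 applies them to particular dependence structures. The proofs are in Section 6.

## 2 Assumptions

The integer $\nu\ge1$ is known. As in [8], the independence of $\sigma_i^2$ and $Z_i$ is required only at each fixed time, so the $Z_i$ may be serially dependent. We say that (1) has *independent noise* if, in addition, $(\sigma_i^2)$ is strictly stationary and the $Z_i$ are i.i.d. and independent of the whole sequence $(\sigma_i^2)$.

The density of $Z_0$ is $f_Z(x)=(-\ln x)^{\nu-1}/(\nu-1)!$, and
$$f_S=\mathcal A^\nu f,\qquad \mathcal Af(x)=\int_x^1\frac{f(y)}{y}\,dy.$$
We do not assume that $f_S$ is bounded. For $\nu=1$, boundedness means $\int_0^1f(y)y^{-1}dy<\infty$. For $\nu\ge2$, it is impossible. Indeed, if $y_0>0$ and $\mathbb P(\sigma_0^2\ge y_0)>0$, then, as $x\to0$,
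$$f_S(x)=\int_x^1f_Z(x/y)f(y)\frac{dy}{y}\ge f_Z(x/y_0)\,\mathbb P(\sigma_0^2\ge y_0)\to\infty.$$

## 3 Wavelets and Besov Balls

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2([0,1])$. We use the wavelets on the interval of [9], of an order $N\ge\nu+1$ large enough for them to be of class $\mathcal C^{\nu+1}$. They are indexed by $j\ge\tau$ and $0\le k<2^j$, and have the following standard properties.

- **(W1)** The $\phi_{j,k}$ form an orthonormal basis of a space $V_j$. These spaces increase, their union is dense, and $V_\tau$ contains the polynomials of degree less than $N$. The $\psi_{j,k}$ form an orthonormal basis of $V_{j+1}\ominus V_j$.
- **(W2)** The functions $\phi_{j,k}$ and $\psi_{j,k}$ vanish at distance more than $C_02^{-j}$ from $k2^{-j}$. Their derivatives of order $u\le\nu+1$ are bounded by $C_02^{j(u+1/2)}$.
- **(W3)** The orthogonal projection $P_j$ onto $V_j$ satisfies $\|v-P_jv\|\le C2^{-ju}\|v^{(u)}\|$ for $0\le u\le N$.

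For $s,M>0$, set $r_j=M^22^{-2js}$. The ball $B^s_{2,\infty}(M)$ consists of the $f\in\mathbb L^2([0,1])$ such that
$$\sum_k\langle f,\psi_{j,k}\rangle^2\le r_j\qquad\text{for all }j\ge\tau.$$
The densities in this ball have uniformly bounded $\mathbb L^2$ norms, since $|\langle f,\phi_{\tau,k}\rangle|\le\|\phi_{\tau,k}\|_\infty$.

## 4 Estimators and results

### 4.1 Wavelet estimators

Following [7] and [8], let $Tg(x)=(xg(x))'$ and let $T_\nu$ be the $\nu$-th iterate of $T$. Since $\int_0^1Tg(xz)\,dz=g(x)$, we have
$$\mathbb E\,T_\nu g(xZ_0)=g(x),\qquad g\in\mathcal C^\nu([0,1]).\tag{3}$$
Hence the linear estimator of [8],
$$\hat f_j=\sum_k\Big(\frac1n\sum_{i=1}^nT_\nu\phi_{j,k}(S_i)\Big)\phi_{j,k},$$
has mean $P_jf$. By linearity, $\hat d_j=\hat f_{j+1}-\hat f_j$ belongs to $V_{j+1}\ominus V_j$. Put $J=\max(\tau,\lceil\log_2n\rceil)$.

**The clipped estimator** uses no information on the dependence:
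$$\tilde f=\hat f_\tau+\sum_{j=\tau}^{J-1}\min\Big(1,\frac{\sqrt{r_j}}{\|\hat d_j\|}\Big)\hat d_j.$$

**The weighted shrinkage estimator** uses $A>0$, $\gamma\ge2\nu$ and $\delta\in[0,1)$. With $\mathrm B$ the beta function, set
$$b(t)=\frac{(t(1-t))^{-\delta/2}}{\mathrm B(1-\frac\delta2,1-\frac\delta2)}\mathbf 1_{(0,1)}(t),\qquad b_i=\int_{(i-1)/n}^{i/n}b(t)\,dt,$$
$$\kappa_0=2,\qquad \kappa_\delta=\frac{\pi\delta}{\sin(\pi\delta/2)\,\mathrm B(1-\frac\delta2,1-\frac\delta2)}\quad(0<\delta<1),$$
$$w_j=A\kappa_\delta\,n^{\delta-1}(2^{\gamma+1}-1)2^{j(\gamma+1)}.$$
Define $\hat f_j^b$ and $\hat d_j^b$ as above, but with weight $b_i$ instead of $1/n$ on the $i$-th observation. The estimator is
$$f^\star=\hat f_\tau^b+\sum_{j=\tau}^{J-1}\frac{r_j}{r_j+w_j}\,\hat d_j^b.$$

### 4.2 Results

Set
$$\Gamma_j(m)=\sum_k\mathrm{Cov}\big(T_\nu\phi_{j,k}(S_0),T_\nu\phi_{j,k}(S_m)\big).$$
Fix $A>0$, $\gamma\ge2\nu$ and $\delta<1$. Our dependence condition is that, for all integers $j\ge\tau$ and $L\ge1$,
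$$\sum_{m=1}^L|\Gamma_j(m)|\le A2^{j(\gamma+1)}L^\delta\qquad\text{if }0\le\delta<1,\tag{4}$$
$$\sum_{m\ge L}|\Gamma_j(m)|\le A2^{j(\gamma+1)}L^\delta\qquad\text{if }\delta<0.\tag{5}$$
Condition (2) implies (4). Condition (5) implies (4) with exponent $0$, and also records how fast the series converges.

Let $\mathcal P$ be the class of models (1) with $f\in B^s_{2,\infty}(M)$ that satisfy this condition. Let $\mathcal P^{\rm ind}$ be its subclass with independent noise. The minimax risk over a class $\mathcal Q$ is
$$\mathcal M_n(\mathcal Q)=\inf_{\hat f}\sup_{\mathcal Q}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all estimators based on $S_1,\dots,S_n$.

**Theorem 4.1.** *Let $s,M>0$, $\delta\in[0,1)$ and $(\gamma,\delta)\ne(2\nu,0)$. Set*
$$R_n=\sum_{j\ge\tau}\frac{r_jw_j}{r_j+w_j}\asymp n^{-2s(1-\delta)/(2s+\gamma+1)}.$$
*Then, as $n\to\infty$,*
$$\mathcal M_n(\mathcal P^{\rm ind})\sim\mathcal M_n(\mathcal P)\sim\sup_{\mathcal P}\mathbb E\|f^\star-f\|^2\sim R_n.$$
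*The same holds if (4) is replaced by (2) in the definition of the classes.*

For $\delta<0$, define
$$\gamma_1=2\nu+\frac{(\gamma-2\nu+\delta)_+}{1-\delta},\qquad\gamma_2=\max\Big(2\nu,\frac{\gamma+\delta}{1-\delta}\Big).$$

**Theorem 4.2.** *Let $s,M>0$. There are constants $C,c>0$ such that the following bounds hold for all $n\ge2$.*

1. *If $\delta\in[0,1)$, then*
$$\sup_{\mathcal P}\mathbb E\|\tilde f-f\|^2\le Cn^{-2s(1-\delta)/(2s+\gamma+1)}.$$
2. *If $\delta<0$ and $\delta\ne2\nu-\gamma$, then*
$$\sup_{\mathcal P}\mathbb E\|\tilde f-f\|^2\le Cn^{-2s/(2s+\gamma_1+1)}.$$
*If $\delta=2\nu-\gamma<0$, this holds with an additional factor $(\ln n)^c$.*
3. *If $\delta<0$, then*
$$\sup_{\mathcal P^{\rm ind}}\mathbb E\|\tilde f-f\|^2\le Cn^{-2s/(2s+\gamma_2+1)}.$$

*Each bound also holds for $\hat f_j$ at a suitable level $j$ depending on $n,s,\nu,\gamma,\delta$.*

**Theorem 4.3.** *Let $0<s\le N$ and $M>0$. There is $c>0$ such that, for large $n$,*
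$$\mathcal M_n(\mathcal P^{\rm ind})\ge cn^{-2s/(2s+2\nu+1)}.$$
*If $\delta<0$, then also*
$$\mathcal M_n(\mathcal P)\ge cn^{-2s/(2s+\gamma_1+1)},\qquad\mathcal M_n(\mathcal P^{\rm ind})\ge cn^{-2s/(2s+\gamma_2+1)}.$$

To see the gain, suppose that $\gamma>2\nu$ and $\delta<0$. The theorem of [8] uses only the convergence of the series, and keeps the exponent $\gamma$. Bounding the short lags by the Cauchy–Schwarz inequality reduces it to $2\nu+(\gamma-2\nu)/(1-\delta)$, which never equals the i.i.d. value $2\nu$. The exponent $\gamma_1$ is strictly smaller than both, and equals $2\nu$ once $\delta\le2\nu-\gamma$.

## 5 Applications

Any covariance inequality for smooth functions can be used to check (4) or (5). Write $\|g\|_{(q)}=\max_{u\le q}\|g^{(u)}\|_\infty$.

**Proposition 5.1.** *Let $q_1,q_2\ge0$ be integers, and let the wavelets be smooth enough for (W2) to hold also up to order $\nu+\max(q_1,q_2)$. Suppose that, for all $g\in\mathcal C^{\max(q_1,q_2)}([0,1])$ and $m\ge1$,*
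$$|\mathrm{Cov}(g(S_0),g(S_m))|\le\|g\|_{(q_1)}\|g\|_{(q_2)}\,\varepsilon_m.$$
*Set $q=q_1+q_2$. Then $|\Gamma_j(m)|\le C2^{j(2\nu+q+1)}\varepsilon_m$. In particular, if $\sum_{m\ge L}\varepsilon_m=O(L^{-a})$ for some $a>q$, then $\tilde f$ attains the i.i.d. rate $n^{-2s/(2s+2\nu+1)}$ on $B^s_{2,\infty}(M)$.*

### 5.1 Application to mixing sequences

For strong mixing sequences, take $q=0$ and $\varepsilon_m=4\alpha_m$. Since $\alpha_m\le\min(\beta_m,\rho_m)$, Propositions 5.1, 5.2 and 5.5 of [8] hold without their bounds on marginal and joint densities. This parallels the results of [20] and [18] for direct observations.

### 5.2 Application to pairwise positive quadrant dependence

For such sequences, Newman's inequality [14] states that
$$|\mathrm{Cov}(g(S_0),g(S_m))|\le\|g'\|_\infty^2\,\varepsilon_m,\qquad\varepsilon_m=\mathrm{Cov}(S_0,S_m).$$
Thus $q=2$. Let $\delta\in[0,1)$.

If $\sum_{m\le L}\varepsilon_m=O(L^\delta)$, we obtain the rate $n^{-2s(1-\delta)/(2s+2\nu+3)}$. Proposition 5.4 of [8] has $2\nu+4$ in place of $2\nu+3$.

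If $\sum_{m\le L}m^3\varepsilon_m=O(L^\delta)$, summation over dyadic blocks gives $\sum_{m\ge L}\varepsilon_m=O(L^{\delta-3})$. Since $3-\delta>2$, the i.i.d. rate holds. Proposition 5.3 of [8] assumes bounded joint densities and loses a factor $1-\delta$ in the exponent.

### 5.3 Application to weak dependence

For the $\eta$-weak dependence of [12], take $q=1$ and $\varepsilon_m=2\eta_m$. The i.i.d. rate holds if $\eta_m=O(m^{-a})$ with $a>2$. For comparison, the pointwise result of [17] for direct observations requires $a>3+2/s$, together with bounded joint densities or a special dynamical structure.

**Conclusions and Perspectives.** Three questions remain open. We do not know the exact constant when $(\gamma,\delta)=(2\nu,0)$ or $\delta<0$. On the line $\delta=2\nu-\gamma<0$, our bounds for $\mathcal P$ differ by a power of $\ln n$. Finally, all our estimators require $s$ and $\nu$ to be known.

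## 6 Proofs

The constants $C,c>0$ may depend on $s,M,\nu,A,\gamma,\delta$ and the wavelets. They are uniform over the class considered.

The function $T_\nu g-x^\nu g^{(\nu)}$ is a fixed linear combination of the $x^ug^{(u)}$ with $u<\nu$. So (W2) gives, for all $x\in[0,1]$,
$$\sum_k\big(T_\nu\phi_{j,k}(x)\big)^2\le C2^{(2\nu+1)j},\qquad\sum_k\big(T_\nu\phi_{j,k}(x)-x^\nu\phi_{j,k}^{(\nu)}(x)\big)^2\le C2^{(2\nu-1)j}.\tag{6}$$
The first inequality appears in [8], in the treatment of $\beta$-mixing. It yields, with no bound on $f_S$,
$$|\Gamma_j(m)|\le\Gamma_j(0)\le C2^{(2\nu+1)j}.\tag{7}$$
In the lower bounds, $f_0(x)=2x$ and $I=[1/4,1/2]$. Note that $f_0\in V_\tau$.

### 6.1 The exact risk

**Lemma 6.1.** *Let $\delta\in[0,1)$.*

*(i) We have $\sum_ib_i^2\le C/n$. Uniformly over nonnegative sequences $(x_m)$ with $\sum_{m=1}^Lx_m\le L^\delta$ for all $L$,*
$$2\sum_{m=1}^{n-1}x_m\sum_{i=1}^{n-m}b_ib_{i+m}\le(\kappa_\delta+o(1))n^{\delta-1}.$$

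*(ii) For each $\eta\in(0,1)$, there is a centered stationary Gaussian process $(X(t))_{t\in\mathbb R}$, with covariance function $\rho\ge0$, such that for all $n,L$ and all real $c_1,\dots,c_n$,*
$$\sum_{m=1}^L\rho(m/n)\le n^{1-\delta}L^\delta,\qquad\mathrm{Var}\Big(\sum_{i=1}^nc_iX(i/n)\Big)\ge(1-\eta)\kappa_\delta\Big(\sum_{i=1}^nc_i\Big)^2.$$

**Proof.** For compactly supported square integrable $g,h$, put
$$\mathcal E(g,h)=\delta\iint|t-u|^{\delta-1}g(t)h(u)\,dt\,du$$
if $\delta>0$, and $\mathcal E(g,h)=2\int gh$ if $\delta=0$. Let $G$ be the fractional Brownian motion with $\mathrm{Var}(G(t)-G(u))=2|t-u|^{1+\delta}/(1+\delta)$. For step functions, $\mathcal E(g,g)=\mathrm{Var}(\int g\,dG)$. Hence $\mathcal E$ is positive semidefinite.

We use the classical identity (see [15])
$$\int_0^1|t-u|^{\delta-1}(u(1-u))^{-\delta/2}du=\frac{\pi}{\sin(\pi\delta/2)},\qquad 0<t<1,\quad0<\delta<1.$$
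It shows that $\mathcal E(b,g)=\kappa_\delta\int g$ for $g$ supported in $[0,1]$. This is also true for $\delta=0$. Thus $\mathcal E(b,b)=\kappa_\delta$. By the Cauchy–Schwarz inequality and scaling,
$$\mathcal E(g,g)\ge\kappa_\delta\,\ell^{\delta-1}\Big(\int g\Big)^2\qquad\text{if $g$ is supported in }[0,\ell].\tag{8}$$

(i) The case $\delta=0$ is immediate, since $b_i=1/n$. Let $\delta>0$ and $\Psi(u)=\int b(t)b(t+u)\,dt$. For $0\le u<1$, the substitution $t=(1-u)z$ gives
$$\Psi(u)=c(1-u)^{1-\delta}\int_0^1\big[z(1-z)(1-z+uz)(z+u(1-z))\big]^{-\delta/2}dz.$$
So $\Psi$ is nonincreasing. Summation by parts yields
$$\sum_{m=1}^{n-1}\Psi(m/n)x_m\le\sum_{m=1}^{n-1}\Psi(m/n)\big(m^\delta-(m-1)^\delta\big)\le n^\delta\int_0^1\Psi(u)\,\delta u^{\delta-1}du=\frac{\kappa_\delta n^\delta}{2}.$$
Since $\delta<1$, $b$ is square integrable. The step function equal to $nb_i$ on $((i-1)/n,i/n]$ therefore converges to $b$ in $\mathbb L^2$. It follows that $n\sum_ib_ib_{i+m}=\Psi(m/n)+o(1)$, uniformly in $m\ge0$. Together with $\sum_{m<n}x_m\le n^\delta$, this proves (i).

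(ii) Take $X(t)=(G(t+\eta)-G(t))/\eta$. Then $\sum_ic_iX(i/n)=\int g\,dG$ for a step function $g$ supported in $[0,1+\eta]$, with $\int g=\sum_ic_i$. The variance bound follows from (8).

The covariance function is
$$\rho(x)=\frac{|x+\eta|^{1+\delta}+|x-\eta|^{1+\delta}-2|x|^{1+\delta}}{(1+\delta)\eta^2},$$
which is nonnegative by convexity. Let $F(x)=\mathrm{sign}(x)|x|^\delta$. For $x,t>0$,
$$F(x+t)+F(x-t)\le2F(x).\tag{9}$$
For $t<x$ this is concavity, and for $t\ge x$ the left side is at most $(2x)^\delta$. Differentiating $\rho$ and using (9) with $t=\eta$ shows that $\rho$ is nonincreasing on $[0,\infty)$. Moreover,
$$\int_0^x\rho(u)\,du=\frac1{\eta^2}\int_0^\eta(\eta-t)\big(F(x+t)+F(x-t)\big)dt\le x^\delta.$$
Hence $\sum_{m=1}^L\rho(m/n)\le n\int_0^{L/n}\rho\le n^{1-\delta}L^\delta$. $\square$

**Proof of Theorem 4.1.** Choose integers $j_n$ with $2^{j_n}\asymp n^{(1-\delta)/(2s+\gamma+1)}$. The terms of $R_n$ are comparable to $\min(r_j,w_j)$, which decreases geometrically on both sides of $j_n$. Thus $R_n\asymp r_{j_n}\asymp w_{j_n}$.

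*Upper bound.* Put $e_j=\mathbb E\|\hat f_j^b-P_jf\|^2$. By (4), (7) and Lemma 6.1(i),
$$e_j=\sum_{i,i'}b_ib_{i'}\Gamma_j(|i-i'|)\le\frac{C2^{(2\nu+1)j}}{n}+(1+o(1))A\kappa_\delta n^{\delta-1}2^{j(\gamma+1)},\tag{10}$$
uniformly in $j$ and over $\mathcal P$.

Let $\lambda_{\tau-1}=1$, let $\lambda_j=r_j/(r_j+w_j)$ for $\tau\le j<J$, and let $\lambda_j=0$ for $j\ge J$. By orthogonality, the integrated variance of $f^\star$ is
$$e_\tau+\sum_{j=\tau}^{J-1}\lambda_j^2(e_{j+1}-e_j)=\sum_{j=\tau}^J(\lambda_{j-1}^2-\lambda_j^2)e_j.$$
The coefficients on the right are nonnegative, so we may insert (10).

Since $\lambda_j\le\min(1,C2^{-(j-j_n)(2s+\gamma+1)})$, the first term of (10) contributes at most
$$C2^{(2\nu+1)j_n}/n\le CR_n2^{-j_n(\gamma-2\nu)}n^{-\delta}=o(R_n).$$
This is where $(\gamma,\delta)\ne(2\nu,0)$ is used. The second term contributes $(1+o(1))\sum_{j\ge\tau}\lambda_j^2w_j+O(n^{\delta-1})$, and $n^{\delta-1}=o(R_n)$.

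The squared bias is at most $\sum_{j\ge\tau}(1-\lambda_j)^2r_j$. For $\tau\le j<J$,
$$\lambda_j^2w_j+(1-\lambda_j)^2r_j=\frac{r_jw_j}{r_j+w_j},$$
while $\sum_{j\ge J}r_j=O(n^{-2s})=o(R_n)$. So the risk of $f^\star$ is at most $(1+o(1))R_n$.

*Lower bound, Step 1: a family in the class.* Fix $\eta\in(0,1)$ and an integer $D$. The constants may now depend on them. We use the indices $(l,k)$ such that $|l-j_n|\le D$ and $\psi_{l,k}$ is supported in $I$. At level $l$ there are $K_l\asymp2^l$ such indices.

Let $\Theta$ be the compact convex set of arrays $\theta=(\theta_{l,k})$ such that, for each $l$,
$$\sum_k\theta_{l,k}^2\le r_l,\qquad\max_k\theta_{l,k}^2\le\frac{r_l(\ln n)^2}{K_l}.$$
Put $f_\theta=f_0+\sum\theta_{l,k}\psi_{l,k}$. For $\theta\in\Theta$, this function belongs to $B^s_{2,\infty}(M)$.

Take independent copies $X_{l,k}$ of the process of Lemma 6.1(ii), and set
$$\zeta_{l,k}(i)=\Big(\frac{w_l}{\kappa_\delta K_l}\Big)^{1/2}X_{l,k}(i/n).$$
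Define $\bar\zeta_{l,k}(i)$ in the same way, with $X_{l,k}(i/n)$ clipped to $[-\ln n,\ln n]$. Conditionally on these processes, draw the $\sigma_i^2$ independently with densities
$$f_\theta+\sum_{l,k}\bar\zeta_{l,k}(i)\psi_{l,k}.$$
For large $n$, these are densities. Indeed, they differ from $f_0$ by functions of integral zero, supported in $I$ and bounded by $C2^{-j_ns}\ln n$. The sequence $(\sigma_i^2)$ is stationary with marginal density $f_\theta$, because $\bar\zeta$ is centered. Multiply it by independent i.i.d. noise.

By (3), for $m\ge1$ and $g\in\mathcal C^\nu([0,1])$,
$$\mathrm{Cov}\big(T_\nu g(S_0),T_\nu g(S_m)\big)=\sum_{l,k}\langle g,\psi_{l,k}\rangle^2\,\mathrm{Cov}\big(\bar\zeta_{l,k}(0),\bar\zeta_{l,k}(m)\big).$$
A Gaussian pair with nonnegative correlation is positively quadrant dependent, and clipping is nondecreasing and $1$-Lipschitz. By Hoeffding's covariance identity, the last covariance therefore lies between $0$ and $w_l\rho(m/n)/(\kappa_\delta K_l)$.

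Take $g=\phi_{j,k'}$ and sum over $k'$. All terms are nonnegative, and $\|P_j\psi_{l,k}\|^2=\mathbf 1_{\{l<j\}}$. The sum is thus at most
$$\rho(m/n)\sum_{l<j}\frac{w_l}{\kappa_\delta}\le An^{\delta-1}2^{j(\gamma+1)}\rho(m/n).$$
By Lemma 6.1(ii), the model satisfies (2). In particular, it belongs to $\mathcal P^{\rm ind}$.

*Step 2: a Gaussian comparison.* Let the $\theta_{l,k}$ be independent $\mathcal N(0,(1-\eta)r_l/K_l)$ variables, independent of $\zeta$. Set $Y_{l,k}(i)=\theta_{l,k}+\zeta_{l,k}(i)$ for $1\le i\le n$.

The conditional mean of $\theta_{l,k}$ given $Y$ has the form $\sum_ic_iY_{l,k}(i)$. With $t=\sum_ic_i$, Lemma 6.1(ii) shows that its mean squared error is at least
$$\frac{1-\eta}{K_l}\big((1-t)^2r_l+t^2w_l\big)\ge\frac{1-\eta}{K_l}\,\frac{r_lw_l}{r_l+w_l}.\tag{11}$$

Generate $S^*=(S_1^*,\dots,S_n^*)$ as in Step 1, but from the functions $f_0+\sum Y_{l,k}(i)\psi_{l,k}$. If one of them takes negative values, replace it by $f_0$. Then $S^*$ depends on $\theta$ only through $Y$.

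Let $\Omega$ be the event that $\theta\in\Theta$ and that no clipping occurs at times $1,\dots,n$. The law of large numbers and a Gaussian union bound give $\mathbb P(\Omega)\to1$. Using the same quantile transforms and the same noise, we can make $S^*$ coincide on $\Omega$ with the sample of Step 1.

Given any estimator $\hat f$, let $\hat\theta$ be the Euclidean projection of $(\langle\hat f,\psi_{l,k}\rangle)$ onto $\Theta$. For $\theta\in\Theta$, we have $|\hat\theta-\theta|\le\|\hat f-f_\theta\|$. Also $\mathbb E|\hat\theta(S^*)-\theta|^4\le CR_n^2$. By (11) and the Cauchy–Schwarz inequality,
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat f-f_\theta\|^2\ge\mathbb E\big(|\hat\theta(S^*)-\theta|^2\mathbf 1_\Omega\big)\ge(1-\eta)\sum_{|l-j_n|\le D}\frac{r_lw_l}{r_l+w_l}-CR_n\sqrt{\mathbb P(\Omega^c)}.$$
Divide by $R_n$ and let $n\to\infty$. Then let $D\to\infty$ and $\eta\to0$. $\square$

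### 6.2 Faster rates

In this subsection and the next, we also allow $\nu=0$. This means that $S_i=\sigma_i^2$ and that $T_0$ is the identity. Until the end of Lemma 6.4, we assume (5). Set
$$d=\gamma+1-2\nu\ge1,\qquad p=1-\delta>1,\qquad\Lambda_j(m)=2^{-(2\nu+1)j}\Gamma_j(m).$$
Then (5) reads
$$\sum_{m\ge L}|\Lambda_j(m)|\le A2^{j(d-1)}L^{1-p}.\tag{12}$$
The quantity to be bounded is
$$Q_j=1+\max_{\tau\le i\le j}\sum_{m\ge0}|\Lambda_i(m)|.$$
By (7) and (12), $Q_j\le C2^{j(d-1)}$. We improve this by comparison with
$$\pi_l(m)=\mathbb E\big(S_0^\nu S_m^\nu\mathbf 1_{\{|S_0-S_m|\le2^{-l}\}}\big),\qquad l\in\mathbb Z,$$
which has the advantage of being nonincreasing in $l$. In the next two lemmas, $a\ge1$ is a fixed, sufficiently large integer.

**Lemma 6.2.** *There is $\vartheta\in[1/2,1)$ such that, for $j\ge\tau$ and $m\ge0$,*
$$|\Lambda_j(m)|\le C\big(\pi_{j-a}(m)+2^{-j}\big),\tag{13}$$
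$$\pi_{j+a}(m)\le\vartheta\,\pi_{j-a}(m)+C\big(|\Lambda_j(m)|+2^{-j}\big).\tag{14}$$

**Proof.** Let
$$H_j(x,y)=2^{-(2\nu+1)j}\sum_k\phi_{j,k}^{(\nu)}(x)\phi_{j,k}^{(\nu)}(y).$$
By (6) and $\|P_jf\|\le C$,
$$\Lambda_j(m)=\mathbb E\big(S_0^\nu S_m^\nu H_j(S_0,S_m)\big)+O(2^{-j}).\tag{15}$$
By (W2), $|H_j(x,y)|\le C_1\mathbf 1_{\{|x-y|\le2^{a-j}\}}$. This proves (13).

Fix $x$. The polynomial $q(y)=(y-x)^\nu/\nu!$ belongs to $V_j$, so
$$1=q^{(\nu)}(x)=\sum_k\langle q,\phi_{j,k}\rangle\phi_{j,k}^{(\nu)}(x).$$
The number of nonzero terms is bounded, and in each of them $|\langle q,\phi_{j,k}\rangle|\le C2^{-j(\nu+1/2)}$. The Cauchy–Schwarz inequality gives $H_j(x,x)\ge2c_1$ for a constant $c_1\in(0,C_1]$.

Since $|\partial_yH_j|\le C2^j$, we have $H_j(x,y)\ge c_1$ for $|x-y|\le2^{-j-a}$. Consequently,
$$H_j(x,y)\ge(c_1+C_1)\mathbf 1_{\{|x-y|\le2^{-j-a}\}}-C_1\mathbf 1_{\{|x-y|\le2^{a-j}\}}.$$
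Inserting this in (15) proves (14), with $\vartheta=C_1/(c_1+C_1)$. $\square$

**Lemma 6.3.** *For $l\ge\tau$ and $L\ge1$,*
$$\sum_{m=0}^L\pi_l(m)\le C\big(L2^{-l}+Q_{l+a}\big).$$

**Proof.** Consider the positive random measure $\mu$ that puts mass $S_t^\nu/(2L)$ at $S_t$, for $1\le t\le2L$. Partition $[0,1]$ into dyadic intervals $I_k$ of length $2^{-l}$, and put $c_k=\mu(I_k)$ and $W=\sum_kc_k^2$.

We have $(\mu\otimes\mu)\{|x-y|\le2^{-l}\}\le3W$. Each lag $m\le L$ occurs at least $L$ times among $2L$ consecutive observations. Therefore
$$\sum_{m=0}^L\pi_l(m)\le12L\,\mathbb EW.\tag{16}$$

We bound $W$ by duality. Define
$$g(x)=\sum_kc_k\big(1-2^l\,\mathrm{dist}(x,I_k)\big)_+.$$
Then $\int g\,d\mu\ge W$ and $\|g\|^2\le C2^{-l}W$. On the $2^{-l}$-neighbourhood of $I_k$, the Lipschitz constant of $g$ is at most $\ell_k=2^l\sum_{|k'-k|\le2}c_{k'}$.

Let $v$ be the $\nu$-fold primitive of $g$ from $0$, so that $v^{(\nu)}=g$ and $\|v\|\le\|g\|$. Put $j=l+a$. For $x\in I_k$, let $q$ be the Taylor polynomial of $v$ of degree $\nu$ at $x$. Then $P_jq=q$, and $|v(y)-q(y)|\le\ell_k|y-x|^{\nu+1}$ for $|y-x|\le2^{-l}$. If $2^a\ge2C_0$, (W2) gives
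$$\big|(P_jv)^{(\nu)}(x)-g(x)\big|=\Big|\sum_{k'}\langle v-q,\phi_{j,k'}\rangle\phi_{j,k'}^{(\nu)}(x)\Big|\le C2^{-j}\ell_k,$$
with $C$ independent of $a$. The integral of this error with respect to $\mu$ is at most $5C2^{-a}W$. For large $a$, we obtain
$$W\le2\int(P_jv)^{(\nu)}d\mu.\tag{17}$$

Let $F_i$ be the estimator $\hat f_i$ computed from $S_1,\dots,S_{2L}$. For $u\in V_i$, we have $\langle F_i,u\rangle=(2L)^{-1}\sum_tT_\nu u(S_t)$. Hence, by (6),
$$\Big|\int u^{(\nu)}d\mu\Big|\le\big(\|F_i\|+C2^{i(\nu-1/2)}\big)\|u\|.\tag{18}$$

If $\nu\ge1$, apply (18) to each term of
$$P_jv=P_\tau v+\sum_{i=\tau+1}^j(P_i-P_{i-1})v.$$
By (W3), the term of level $i$ has norm at most $C2^{-\nu i}\|g\|$. If $\nu=0$, apply (18) directly to $u=P_jg$. In both cases, (17) and $\|P_if\|\le C$ give
$$\sqrt W\le C2^{-l/2}\Big(1+\sum_{i=\tau}^j2^{-\nu i}\|F_i-P_if\|\Big).$$
Finally, $\mathbb E\|F_i-P_if\|^2\le2^{(2\nu+1)i}Q_j/L$ for $i\le j$. Minkowski's inequality yields $\mathbb EW\le C(2^{-l}+Q_j/L)$. We conclude with (16). $\square$

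**Lemma 6.4.**

*(i) If $\beta>0$ and $p(1+\beta)\ge d$, then $Q_j\le C_\beta2^{j\beta}$.*

*(ii) If $p>d$, then $Q_j\le C$.*

*(iii) If $p=d$, then $Q_j\le Cj^c$.*

**Proof.** Any bounded range of levels is covered by $Q_j\le C2^{j(d-1)}$, so we consider only large $j$.

(i) Let $h\ge1$ be an integer and $L=\lceil2^{j(1+\beta)}\rceil$. By (12), the lags $m>L$ contribute at most $A2^{j\beta}$ to $\sum_m|\Lambda_j(m)|$. For the other lags, use (13), the inequality $\pi_{j-a}\le\pi_{j-a-h}$, and Lemma 6.3 with $l=j-a-h$. This gives
$$\sum_{m\ge0}|\Lambda_j(m)|\le C_2Q_{j-h}+C2^h2^{j\beta},$$
where $C_2$ does not depend on $h$. The right side is nondecreasing in $j$, so $Q_j\le C_2Q_{j-h}+C_h2^{j\beta}$.

Choose $h$ with $C_22^{-h\beta}\le1/2$. The sequence $x_j=2^{-j\beta}Q_j$ then satisfies $x_j\le x_{j-h}/2+C_h$. It is therefore bounded.

For (ii) and (iii), we treat dyadic blocks of lags separately. For $i\ge\tau$, put
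$$\Pi_{i,l}=\sum_{2^i\le m<2^{i+1}}\pi_l(m).$$
Lemma 6.3 gives $\Pi_{i,i}\le CQ_{i+a}$. Sum (14) over the block, at level $i+(2t+1)a$, and use (12):
$$\Pi_{i,i+2(t+1)a}\le\vartheta\,\Pi_{i,i+2ta}+C\big(2^{2ta(d-1)-i(p-d)}+2^{-2ta}\big),\qquad t\ge0.$$
Since $2^{-2a}\le\vartheta/2$, iteration gives, for all integers $r\ge0$,
$$\Pi_{i,i+2ra}\le C\big(\vartheta^rQ_{i+a}+2^{2ra(d-1)-i(p-d)}\big).\tag{19}$$
On the other hand, (7), (12) and (13) show that, for $\tau\le i_0\le j$,
$$\sum_{m\ge0}|\Lambda_j(m)|\le C+C\sum_{i=\tau}^{i_0}\Pi_{i,j-a}+A2^{j(d-1)-(i_0+1)(p-1)}.\tag{20}$$

(ii) Choose $\epsilon>0$ with $2a\epsilon(d-1)\le(p-d)/2$, and then $\beta>0$ with $\vartheta^\epsilon2^\beta<1$. Use (i), and (19) with $r=\lfloor\epsilon i\rfloor$. For some $c>0$,
$$\Pi_{i,l}\le C2^{-ci}\qquad\text{whenever }l\ge(1+2a\epsilon)i.$$
Take $i_0=\lfloor(j-a)/(1+2a\epsilon)\rfloor$ in (20). The sum over $i$ is bounded. So is the last term, because $j\le a+(1+2a\epsilon)(i_0+1)$ and $(1+2a\epsilon)(d-1)\le p-1$.

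(iii) Take $i_0=j-a-2ra$. Provided that $i_0\ge\tau$, (19) and (20) give
$$\sum_{m\ge0}|\Lambda_j(m)|\le C_3j\big(\vartheta^rQ_j+2^{2ra(d-1)}\big).$$
Let $r$ be the least nonnegative integer with $C_3j\vartheta^r\le1/2$. Then $r=O(\ln j)$, so $i_0\ge\tau$ for large $j$, and the right side is at most $Q_j/2+Cj^c$. Taking the maximum over levels gives $Q_j\le Q_j/2+Cj^c$. Since $Q_j$ is finite, (iii) follows. $\square$

**Proof of Theorem 4.2.** The level-$l$ part of $f$ lies in the ball of radius $\sqrt{r_l}$, and clipping is the projection onto that ball. It does not increase the error at level $l$, and it keeps this error below $2\sqrt{r_l}$. Thus, for every $\tau\le j\le J$,
$$\|\tilde f-f\|^2\le\|\hat f_j-P_jf\|^2+4\sum_{l\ge j}r_l.$$
Both $\tilde f$ and $\hat f_j$ therefore have MISE at most
$$\frac2n\sum_{m=0}^{n-1}|\Gamma_j(m)|+C2^{-2js}.\tag{21}$$

*Part 1.* By (4) and (7), the sum in (21) is at most $C2^{j(\gamma+1)}n^\delta$. Take $2^j\asymp n^{(1-\delta)/(2s+\gamma+1)}$.

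*Part 2.* We have $\gamma_1=2\nu+(d/p-1)_+$, and $p=d$ means $\delta=2\nu-\gamma$. If $p<d$, apply Lemma 6.4(i) with $\beta=d/p-1$. Otherwise, apply (ii) or (iii). The sum in (21) is at most $C2^{j(\gamma_1+1)}$, with an extra factor $j^c$ if $p=d$. Take $2^j\asymp n^{1/(2s+\gamma_1+1)}$.

*Part 3.* With independent noise, conditioning on the volatility and using (3) gives
$$\Gamma_j(m)=\sum_k\mathrm{Cov}\big(\phi_{j,k}(\sigma_0^2),\phi_{j,k}(\sigma_m^2)\big),\qquad m\ge1.\tag{22}$$
This cancellation of the noise is standard in deconvolution; see [10]. It shows that $(\sigma_i^2)$ itself satisfies (5), with $\nu$ replaced by $0$ and hence with $d=\gamma+1$.

Since $\gamma_2>0$ and $p(1+\gamma_2)\ge\gamma+1$, Lemma 6.4(i) applies to this sequence with $\beta=\gamma_2$. Together with (7) for $m=0$, it bounds the sum in (21) by $C2^{j(\gamma_2+1)}$. Take $2^j\asymp n^{1/(2s+\gamma_2+1)}$. $\square$

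### 6.3 Remaining proofs

**Proof of Theorem 4.3.** We use Assouad's lemma [19] in the following form. Let $f_\omega=f_0+\sum_k\omega_ky_k$, where the $y_k$ are orthogonal and $\omega_k=\pm1$. Suppose that changing one sign changes the law of the sample by at most $1/2$ in Kullback–Leibler divergence. Then every estimator, possibly randomized, has maximal MISE at least $\frac14\sum_k\|y_k\|^2$.

*Step 1: the densities.* Let $j$ be large. Divide $I$ into $2^{j-2}$ intervals $I_k$ of length $2^{-j}$. By (W2), there is a fixed integer $N_0$ such that fewer than $N_0$ of the $\phi_{j,k'}$ are nonzero on any given $I_k$.

Fix $N_0$ nonzero smooth functions, bounded by $1$, with disjoint compact supports in $(0,1)$, and rescale them to $I_k$. By counting dimensions, some linear combination $g_k$ of them, with largest coefficient of modulus $1$, satisfies
$$\langle g_k,T_\nu\phi_{j,k'}\rangle=0\qquad\text{for all }k'.$$
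Put $u_k=(-x\frac{d}{dx})^\nu g_k$. Then $\mathcal A^\nu u_k=g_k$, and integration by parts gives $\langle u_k,v\rangle=\langle g_k,T_\nu v\rangle$. Hence $u_k\perp V_j$, and in particular $\int u_k=\int g_k=0$.

Since $u_k=(-x)^\nu g_k^{(\nu)}+O(2^{j(\nu-1)})$ on $I_k$, we have
$$\|u_k\|^2\asymp2^{j(2\nu-1)}.$$
Also, $\|u_k^{(r)}\|_\infty\le C2^{j(\nu+r)}$ for $0\le r\le N$.

Let $\varepsilon=2^{-j(s+\nu)}$ and $f_\omega=f_0+t\varepsilon\sum_k\omega_ku_k$, where $t\in(0,1)$ is a small constant. We take $t$ small enough that every $f_\omega$ is a density and that $\mathcal A^\nu f_0\ge2t$ on $I$.

The coefficients $\langle f_\omega,\psi_{l,k}\rangle$ vanish for $l<j$. For $l\ge j$, (W3) and $s\le N$ give
$$\|(P_{l+1}-P_l)f_\omega\|\le Ct2^{-js}2^{-(l-j)N}\le Ct2^{-ls}.$$
Thus $f_\omega\in B^s_{2,\infty}(M)$ for small $t$. Whenever Assouad's lemma applies, it gives the lower bound $c2^{-2js}$.

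*Step 2: independent observations.* These belong to $\mathcal P^{\rm ind}$. Their density is $\mathcal A^\nu f_0+t\varepsilon\sum_k\omega_kg_k$, which is at least $t$ on $I$. Bounding the Kullback–Leibler divergence of one observation by its chi-square divergence, we see that a change of sign costs at most $4n\varepsilon^22^{-j}$.

Take the least $j$ with $2^{j(2s+2\nu+1)}\ge8n$. This proves the first assertion. It also proves the others when $\gamma_1=2\nu$ or $\gamma_2=2\nu$, respectively.

*Step 3: the case $\gamma_1>2\nu$.* Here $\gamma_1+1=2\nu+d/p$. Cut $\mathbb Z$ into consecutive blocks of length $L_0=\lceil2^{jd/p}\rceil$, with a uniformly distributed origin. To each block and each $k$, attach an independent sign $\xi_k$ of mean $\varepsilon\omega_k$. Given the origin and the signs, draw the $S_i$ independently with densities
$$\mathcal A^\nu f_0+t\sum_k\xi_kg_k,$$
using the signs of the block that contains $i$.

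The sequence $(S_i)$ is stationary with marginal density $\mathcal A^\nu f_\omega$. To write it in the form (1), draw $\sigma_i^2$ from the conditional law of $\sigma^2$ given $\sigma^2Z=S_i$, where $\sigma^2\sim f_\omega$ and $Z\sim f_Z$ are independent. Then set $Z_i=S_i/\sigma_i^2$.

For $m\ge1$ and $g\in\mathcal C^\nu([0,1])$,
$$\mathrm{Cov}\big(T_\nu g(S_0),T_\nu g(S_m)\big)=t^2(1-\varepsilon^2)\Big(1-\frac m{L_0}\Big)_+\sum_k\langle g,u_k\rangle^2.$$
So $\Gamma_l(m)=0$ for $l\le j$. For $l>j$, using $L_0\mathbf 1_{\{L<L_0\}}\le L_0^pL^\delta$,
$$\sum_{m\ge L}|\Gamma_l(m)|\le Ct^22^{2\nu j}L_0^pL^\delta\le Ct^22^{l(\gamma+1)}L^\delta.$$
Hence (5) holds for small $t$.

The sample meets at most $n/L_0+2$ blocks. Given the origin, it depends on $\omega_k$ only through one sign in each of them. For $\varepsilon\le1/2$, each sign contributes the divergence $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. A change of $\omega_k$ therefore costs at most $4\varepsilon^2(n/L_0+2)$.

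Take the least $j$ with $2^{j(2s+2\nu+d/p)}\ge16n$. For large $n$, the cost is at most $1/2$. This proves the bound for $\mathcal P$.

*Step 4: the case $\gamma_2>2\nu$.* Here $\gamma_2+1=(\gamma+1)/p$. Perform the constructions of Steps 1 and 3 with $\nu$ replaced by $0$, so that $d=\gamma+1$. Use the resulting sequence as $(\sigma_i^2)$, and multiply it by independent i.i.d. noise. By (22), the model belongs to $\mathcal P^{\rm ind}$.

An estimator based on the $S_i$ is a randomized estimator based on the $\sigma_i^2$. By Step 3, its maximal risk is at least $cn^{-2s/(2s+(\gamma+1)/p)}$. $\square$

**Proof of Proposition 5.1.** We use random signs, as in [18]. Let $g_\xi=\sum_k\xi_kT_\nu\phi_{j,k}$, where the $\xi_k$ are independent symmetric signs. The average over $\xi$ of $\mathrm{Cov}(g_\xi(S_0),g_\xi(S_m))$ is $\Gamma_j(m)$. By (W2), $\|g_\xi\|_{(q_i)}\le C2^{j(\nu+1/2+q_i)}$ for $i=1,2$. This gives the bound on $\Gamma_j(m)$.

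Under the last assumption, (5) holds with $\gamma=2\nu+q$ and $\delta=-a<2\nu-\gamma$. Part 2 of Theorem 4.2 then applies with $\gamma_1=2\nu$. $\square$
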